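# Totally Unimodular Quantified Linear Programs are EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Quantified Linear Program (QLP) is a system of linear inequalities preceded by existential quantifiers and by universal quantifiers over intervals. The main theorem of Subramani's *An analysis of Quantified Linear Programs* asserts that QLPs with a totally unimodular constraint matrix can be decided in polynomial time. We cannot give a simpler proof of this theorem, because it is false. We show that the problem is `EXPTIME`-complete, even when the constraint matrix is the incidence matrix of a directed graph. This rules out a polynomial time algorithm without any unproved assumption. We also give short proofs of what survives: quantifier elimination is correct, programs with prefix $\forall^*\exists^*$ are `coNP`-complete, and a cubic number of arithmetic operations suffices for network constraints over a given rooted tree in which each variable is quantified after its parent.

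## 1 Introduction

Subramani [Sub03] studied Quantified Linear Programming as a language for scheduling under uncertain execution times. The principal claim of that paper, announced in its abstract and stated as its Lemma 6.3, is that total unimodularity makes the problem solvable in polynomial time.

Our aim was to simplify the proof of this claim. That aim cannot be met. The proof relies on a false lemma, and no other proof can replace it, since the claim itself is false. The reason is that, on the unit cube, one extra $\forall\exists$ round lets a transportation problem check any linear system with small integer coefficients.

We establish the following:

1. A counterexample with four constraints to the lemma on which the claim rests (Example (1)).
2. `EXPTIME`-completeness of deciding QLPs with rational data, both in general and for incidence matrices (Theorem 6.1). This refutes the claim and settles the first open problem of [Sub03]. It also shows that the `PSPACE` bound of [Sub03, Theorem 5.2] holds only if `PSPACE` = `EXPTIME`.
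3. Short proofs of the correctness of quantifier elimination (Theorem 5.1) and of the `coNP`-completeness of $\forall^*\exists^*$ programs, the latter even for incidence matrices (Theorem 7.1).
4. A polynomial time bound for a proper subclass of the totally unimodular programs, which we call tree-ordered (Theorem 7.2).

Section §2 fixes definitions, and Section §3 discusses earlier work. Sections §4 and §5 present the elimination algorithm and justify it. Section §6 contains the refutation. Section §7 treats restricted classes, and Section §8 concludes.

## 2 Problem Statement

A QLP is a sentence

$$\mathbf G:\quad Q_1v_1\;Q_2v_2\;\ldots\;Q_Nv_N\qquad Av\le b, \tag{1}$$

where $A$ is a rational $m\times N$ matrix, $b$ is a rational vector, and each $Q_j$ is $\exists$ or $\forall$. A universal variable $v_j$ ranges over a non-empty interval $[l_j,u_j]$ with rational endpoints. An existential variable ranges over $\mathbb R$ or over such an interval. The problem is to decide whether $\mathbf G$ is true. A *unit* QLP is one in which every variable ranges over $[0,1]$.

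**Definition 2.1** *A matrix is totally unimodular (TUM) if all its square submatrices have determinant $0$ or $\pm1$. It is an incidence matrix if each column has one entry $+1$, one entry $-1$, and zeros elsewhere.*

Incidence matrices are TUM. Indeed, a square submatrix either has a column with at most one non-zero entry, along which we expand, or has rows that sum to zero.

In [Sub03] the quantifiers alternate strictly, and the ranges of existential variables are written as constraints. Passing to that form adds zero columns and signed unit rows. Both operations preserve total unimodularity, so our hardness results apply to that form too.

We write $\mathbf 1$ for the all-ones vector, $e_1$ for the first unit vector, and $z_+$ for the coordinatewise maximum of $z$ and $0$. An equation abbreviates two inequalities. Completeness refers to polynomial time many-one reductions.

## 3 Motivation and Related Work

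The elimination method comes from the work of Gerber, Pugh and Saksena on real-time scheduling [GPS95], and was extended to arbitrary QLPs in [Sub03]. Theorem 7.2 is their argument in a slightly wider setting. Membership of the general problem in `PSPACE` is asserted in [Sub03] and [LMW10]. The expansion of a QLP into one large linear program is standard; see [ELMW11].

A conditional refutation of the claim is implicit in the literature on temporal networks. Weak controllability of a simple temporal network with uncertainty can be written as a $\forall^*\exists^*$ program with a TUM matrix, and it is known to be `coNP`-complete; see [BW19]. That result, together with the hardness of finding negative cycles in mixed graphs [AP85], suggested our use of a universal variable to orient an edge. Two-stage robust linear programs are classified in [PKGH26].

The closest predecessors of our lower bound concern exponentially long iterations. Balaji et al. [BKN+19] proved `EXPTIME`-completeness for iterating a straight-line program over $\max$, $+$ and $-$. Zhao, Zhao and Gan [ZZG26, Section 11] proved it for comparing the runtime of a real linear constraint loop with a binary threshold. Lemmas 6.4 and 6.5 give a self-contained proof of a statement of the same kind, for which we claim no priority.

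Several classical ideas are used. The encoding of stacks follows Siegelmann and Sontag [SS95]. Forcing a complementarity condition through a linear program is an idea found in Mangasarian [Man76]. Lemma 6.3 is the midpoint recursion of Savitch [Sav70], in the quantified form of Stockmeyer and Meyer [SM73].

To our knowledge, the reduction to incidence matrices in Lemma 6.1 and the classification in Theorem 6.1 are new.

## 4 The Quantifier Elimination Algorithm

We state the procedure of [Sub03] without its pruning steps, and treat the outermost variable like the others. Ranges of existential variables are first written as constraints.

**Algorithm 4.1.** While a variable remains, let $t$ be the innermost one. Write the constraints as $a_i\cdot v+\alpha_it\le b_i$, where $v$ lists the other variables.

- If $t$ is universal with range $[l,u]$, replace constraint $i$ by $a_i\cdot v\le b_i-\max(\alpha_il,\alpha_iu)$.
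- If $t$ is existential, keep the constraints with $\alpha_i=0$ and solve the others for $t$. Replace the resulting bounds by the inequalities saying that each lower bound is at most each upper bound. This is a Fourier-Motzkin step.

When no variable remains, accept if and only if every remaining inequality $0\le b_i$ holds.

The running time analysis in [Sub03] depends on its Lemma 6.1, which says that a Fourier-Motzkin step preserves total unimodularity. This is not so.

*Example (1):* Consider the system

$$p+t\le1,\qquad p+t+q\le1,\qquad -t\le0,\qquad -t-q\le0 .$$

In the column order $p,t,q$, each row is, up to sign, a block of consecutive ones. The matrix is therefore TUM [Sch86, §19.3]. Eliminating $t$ gives

$$p\le1,\qquad p+q\le1,\qquad p-q\le1 .$$

The last two rows have determinant $-2$, and neither is redundant. The argument in [Sub03] treats the step as a pivot. But a pivot combines one fixed row with the others, whereas this step combines all pairs of rows in which $t$ has opposite signs.

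## 5 Correctness

**Theorem 5.1** *Algorithm 4.1 decides every QLP. Moreover, the truth of a QLP is unchanged if each universal variable is restricted to the endpoints of its range.*

Proof: A universal quantifier distributes over a conjunction. The maximum of $\alpha t$ is $\max(\alpha l,\alpha u)$, both on $[l,u]$ and on $\{l,u\}$. So the first rule replaces the innermost quantified formula by an equivalent system, under either reading of the range.

Finitely many lower and upper bounds on a real number can be met exactly when no lower bound exceeds an upper bound. So the second rule also gives an equivalent system.

Both equivalences hold for all values of the outer variables. Hence the final system is equivalent to $\mathbf G$ under both readings. □

**Corollary 5.1** *Deciding QLPs is in* `EXPTIME`.

Proof: Suppose there are $k$ universal variables. Make one copy of each existential variable for each choice of endpoints for the universal variables preceding it. For each of the $2^k$ complete choices, write down $Av\le b$ on the corresponding copies. The solutions of this linear program are exactly the winning strategies against endpoint choices. By Theorem 5.1, it is feasible if and only if $\mathbf G$ is true. Its size is $2^{O(k)}$ times a polynomial, and linear programming is in `P` [Kha79]. □

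## 6 Analysis

We first show that incidence matrices can express every unit QLP with small integer data. We then show that such programs can express exponential time computations.

### 6.1 Reduction to incidence matrices

A *literal* is one of the $2N$ expressions $v_j$ and $1-v_j$. Consider a system

$$\sum_{\ell\in S_i}\ell\ \ge\ b_i\qquad(i=1,\ldots,m), \tag{2}$$

where $m\ge1$ and each $S_i$ is a set of literals. Put $D=\max(1,b_1,\ldots,b_m)$. For each pair $i<k$, introduce a variable $w_{ik}\in[0,2D]$, and define

$$r_i(w)=\sum_{k>i}w_{ik}+\sum_{k<i}(2D-w_{ki}).$$

Thus each pair of constraints shares $2D$ units of credit, and $r_i(w)$ is the total credit of constraint $i$. The universal player can leave any one constraint without credit, but cannot leave two constraints with less than $D$ each.

**Lemma 6.1** *A point $v\in[0,1]^N$ satisfies System (2) if and only if for every $w$ there are numbers $f_{i\ell}\in[0,1]$, for $1\le i\le m$ and $\ell\in S_i$, such that*

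$$\sum_{i:\,\ell\in S_i}f_{i\ell}\le\ell\quad\text{for each literal }\ell,\qquad\quad \sum_{\ell\in S_i}f_{i\ell}+r_i(w)\ge b_i\quad\text{for each }i. \tag{3}$$

*The constraint matrix of System (3), in the variables $(v,w,f)$, is an incidence matrix.*

Proof: Suppose that $v$ satisfies (2), and let $w$ be given. Choose $i$ with $r_i(w)$ least. For $k\ne i$ we have $r_i(w)+r_k(w)\ge2D$, and hence $r_k(w)\ge D\ge b_k$. Set $f_{i\ell}=\ell$ for $\ell\in S_i$, and set all other entries of $f$ to zero. Since $r_i(w)\ge0$, this satisfies (3).

Conversely, fix $i$. Choose $w$ with $w_{ik}=0$ for $k>i$ and $w_{ki}=2D$ for $k<i$. Then $r_i(w)=0$, and (3) gives
$$b_i\le\sum_{\ell\in S_i}f_{i\ell}\le\sum_{\ell\in S_i}\ell.$$

Finally, write (3) with $\le$ signs and all variables on the left. The non-zero entries are as follows.

| Column | Entry $+1$ | Entry $-1$ |
|---|---|---|
| $v_j$ | row of the literal $1-v_j$ | row of the literal $v_j$ |
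| $f_{i\ell}$ | row of the literal $\ell$ | row $i$ |
| $w_{ik}$ | row $k$ | row $i$ |

□

**Lemma 6.2** *Consider a unit QLP with $N$ variables, $m$ constraints, and integer data of absolute value at most $C$. In time polynomial in $N$, $m$ and $C$, one can construct an equivalent QLP whose constraint matrix is an incidence matrix and whose existential variables range over $[0,1]$.*

Proof: At the end of the quantifier string, add $C$ existential copies of each variable. Each copy ranges over $[0,1]$ and is constrained to equal its original. In the original constraints, replace each term $cv_j$ by $\operatorname{sign}(c)$ times a sum of $|c|$ distinct copies of $v_j$. All coefficients now lie in $\{0,\pm1\}$.

Write every constraint with a $\ge$ sign, and add $1$ to both sides for each coefficient $-1$. The system now has the form (2). Append $\forall w\,\exists f$ to the quantifier string and replace (2) by (3). By Lemma 6.1, truth is preserved. □

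### 6.2 Paths of exponential length

Let $\mathrm{Init}(s)$, $\mathrm{Step}(s,s')$ and $\mathrm{Final}(s)$ be linear systems in $s,s'\in[0,1]^k$. A *path of length $T$* is a sequence $s_0,\ldots,s_T$ in $[0,1]^k$ satisfying $\mathrm{Init}(s_0)$, $\mathrm{Final}(s_T)$, and $\mathrm{Step}(s_{t-1},s_t)$ for $1\le t\le T$.

**Lemma 6.3** *A path of length $2^n$ exists if and only if the following unit QLP is true. Its quantifier string is*

$$\exists p_0,q_0\ \ \exists c_1\,\forall y_1\,\exists p_1,q_1\ \ \ldots\ \ \exists c_n\,\forall y_n\,\exists p_n,q_n,$$

*where $p_i,q_i,c_i\in[0,1]^k$ and $y_i\in[0,1]$. Its constraints are $\mathrm{Init}(p_0)$, $\mathrm{Final}(q_0)$, $\mathrm{Step}(p_n,q_n)$ and, for $1\le i\le n$,*

$$\|(p_i,q_i)-(p_{i-1},c_i)\|_\infty\le y_i,\qquad \|(p_i,q_i)-(c_i,q_{i-1})\|_\infty\le1-y_i. \tag{4}$$

Proof: Each norm bound is a list of $4k$ linear inequalities. By Theorem 5.1, we may take $y_i\in\{0,1\}$. A bound of $1$ is vacuous in the unit cube. So (4) says that $(p_i,q_i)=(p_{i-1},c_i)$ when $y_i=0$, and that $(p_i,q_i)=(c_i,q_{i-1})$ when $y_i=1$.

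Let $\Phi_i(p_i,q_i)$ be the formula consisting of the quantifiers after $q_i$, the constraints (4) with index greater than $i$, and $\mathrm{Step}(p_n,q_n)$. Then $\Phi_n=\mathrm{Step}$, and

$$\Phi_{i-1}(p,q)\iff\exists c\in[0,1]^k\ \big(\Phi_i(p,c)\wedge\Phi_i(c,q)\big).$$

By downward induction, $\Phi_i(p,q)$ says that $q$ can be reached from $p$ in exactly $2^{n-i}$ steps. The whole program is equivalent to $\exists p_0,q_0\,\big(\mathrm{Init}(p_0)\wedge\mathrm{Final}(q_0)\wedge\Phi_0(p_0,q_0)\big)$. □

*Example (2):* Take $k=1$, with initial condition $s=1$, step $2s'=s$, and no final condition. The resulting QLP has $O(n)$ variables and constraints. It is true, but it forces $q_0=2^{-2^n}$. A winning move can therefore need exponentially many bits as a fraction. The proof of [Sub03, Theorem 5.2] argues that moves can be taken rational, but does not bound their length.

### 6.3 Forcing a non-linear recurrence

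The *orbit* of a $d\times d$ matrix $M$ is the sequence $z_0^*=e_1$, $z_t^*=(Mz^*_{t-1})_+$. The inequality $z_t\ge(Mz_{t-1})_+$ is a linear system. To force equality, we carry dual variables $\mu$ and a running total $\gamma$ along the path, and require the duality gap to vanish.

**Lemma 6.4** *Suppose that $\sum_{i,j}|M_{ij}|\le\frac14$, and fix a coordinate $\rho$. On states $(z,\mu,\gamma)\in[0,1]^d\times[0,1]^d\times[0,1]$, define*

$$\begin{aligned}
\mathrm{Init}:&\quad z=e_1,\qquad \gamma=\mu\cdot Me_1;\\
\mathrm{Step}:&\quad z'\ge Mz,\qquad \mu\le\tfrac12\mathbf 1+M^{\mathsf T}\mu',\qquad \gamma=\gamma'+\tfrac12\mathbf 1\cdot z';\\
\mathrm{Final}:&\quad \mu=0,\qquad\gamma=0,\qquad z(\rho)=0.
\end{aligned}$$

*Then a path of length $T\ge1$ exists if and only if $z^*_T(\rho)=0$.*

Proof: Consider any sequence of states $(z_t,\mu_t,\gamma_t)$, $0\le t\le T$, that obeys $\mathrm{Step}$ and has $z_0=e_1$, $\mu_T=0$ and $\gamma_T=0$. Put $g_t=\frac12\mathbf 1+M^{\mathsf T}\mu_t$. The entries of $g_t$ lie in $[\frac14,\frac34]$. Since $z_t\ge(Mz_{t-1})_+$ and $0\le\mu_{t-1}\le g_t$, we have

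$$g_t\cdot z_t\ \ge\ g_t\cdot(Mz_{t-1})_+\ \ge\ \mu_{t-1}\cdot Mz_{t-1}. \tag{5}$$

Let $\delta_t\ge0$ be the difference between the two ends of (5). The equation in $\mathrm{Step}$ gives

$$\delta_t=(\gamma_{t-1}-\mu_{t-1}\cdot Mz_{t-1})-(\gamma_t-\mu_t\cdot Mz_t).$$

Summing over $t$, we obtain

$$\sum_{t=1}^T\delta_t=\gamma_0-\mu_0\cdot Me_1. \tag{6}$$

On a path, the right side of (6) is zero, so every $\delta_t$ is zero. As $g_t$ is strictly positive, (5) forces $z_t=(Mz_{t-1})_+$. Hence $z_T=z_T^*$, and $z_T^*(\rho)=0$.

Conversely, suppose that $z_T^*(\rho)=0$. Take $z_t=z_t^*$ and $\gamma_t=\frac12\sum_{\tau=t+1}^T\mathbf 1\cdot z_\tau$. These lie in the required ranges, because $\|z_t^*\|_1\le4^{-t}$. Set $\mu_T=0$. Working backwards, let $\mu_{t-1}$ agree with $g_t$ on the coordinates where $Mz_{t-1}$ is positive, and vanish on the others. Inductively, $\mu_t\in[0,\frac34]^d$.

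Both $\mathrm{Step}$ and $\mathrm{Final}$ now hold, and (5) holds with equality throughout. Thus (6) gives $\gamma_0=\mu_0\cdot Me_1$, so $\mathrm{Init}$ holds as well. □

### 6.4 The lower bound

**Lemma 6.5** *Fix a language $L$ in* `EXPTIME`. *From a word $\omega$, one can compute in polynomial time a square integer matrix with entries in $[-9,9]$, a coordinate $\rho$, and an integer $n$ in unary, such that the orbit of the matrix satisfies*

$$\omega\in L\iff z^*_{2^n}(\rho)=0.$$

Proof: We use programs with two stacks of bits, each initially an infinite string of zeros. A *push* state pushes a specified bit on a specified stack and moves to its successor. A *pop* state pops a specified stack and moves to one of two successors, according to the bit read.

Such a program simulates a one-tape Turing machine for $L$ with constant overhead per step. The stacks hold the two sides of the tape, with symbols coded by blocks of fixed length and the blank coded by zeros. An initial sequence of pushes writes $\omega$. The accepting and rejecting states loop forever, pushing zeros. We thus obtain, in polynomial time, a program and a polynomially bounded $n\ge2$ such that the program is in its rejecting state after $2^{n-2}$ steps exactly when $\omega\notin L$.

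Encode a stack $\beta_1\beta_2\ldots$, read from the top, by $\sigma=\sum_{k\ge1}2\beta_k3^{-k}$. Then $3\sigma\in[0,1]$ if the top bit is $0$, and $3\sigma\in[2,3]$ if it is $1$. Encode a configuration by one block $x=(h,\sigma_1,\sigma_2)$ per state. The block of the current state holds $h=1$ and the two stack codes. All other blocks are zero. With the start state listed first, the initial configuration is $e_1$.

One program step is computed in four layers. Below, $j$ denotes the stack used by the state in question.

1. Copy all blocks. For each pop state, also compute $(3\sigma_j-h)_+$ and $(3\sigma_j-2h)_+$. Their difference $\theta$ is the top bit if the state is current, and is $0$ otherwise.
2. Copy the blocks of push states. For each pop state, compute
$$x^0=(x-\theta\mathbf 1)_+,\qquad x^1=(x-(h-\theta)\mathbf 1)_+.$$
If the state is current and the top bit is $\beta$, then $x^\beta=x$ and $x^{1-\beta}=0$, because $x\in[0,1]^3$. If the state is not current, both vanish.
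3. Each push state, pushing $\beta$, sends its block to its successor, with $\sigma_j$ replaced by $(\sigma_j+2\beta h)/3$. For $\beta=0,1$, each pop state sends $x^\beta=(h^\beta,\sigma_1^\beta,\sigma_2^\beta)$ to its successor for $\beta$, with $\sigma_j^\beta$ replaced by $3\sigma_j^\beta-2\beta h^\beta$. The new block of a state is the sum of the blocks sent to it. Exactly one sent block is non-zero, and the result encodes the next configuration.
4. Copy all blocks. This makes the number of layers a power of two.

All copied values, and all outputs of layer 3, are non-negative. So, on the vectors that arise, layer $k$ has the form $\xi\mapsto(B_k\xi)_+$, where $3B_k$ is an integer matrix with entries in $[-9,9]$.

Let $B$ act on the direct sum of the four input spaces, mapping each to the next, cyclically, by $B_k$. At time $4t$, the orbit of $B$ is the code of configuration $t$, padded with zeros. Let $\rho$ be the $h$-coordinate of the rejecting state in the first summand. Multiplying a matrix by a positive constant multiplies each vector of its orbit by a positive constant. Hence $3B$ has the required properties. □

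**Theorem 6.1** *Deciding QLPs with rational data is* `EXPTIME`-*complete. It remains so when the constraint matrix is an incidence matrix, and hence TUM, and all existential variables range over $[0,1]$.*

Proof: Membership is Corollary 5.1. For hardness, take the matrix given by Lemma 6.5, of order $d$ say, and divide it by $36d^2$. This does not change the zero coordinates of its orbit, and the resulting matrix $M$ satisfies $\sum_{i,j}|M_{ij}|\le\frac14$.

Lemmas 6.4 and 6.3 now give a unit QLP of polynomial size that is true exactly when $\omega\in L$. After multiplying its constraints by $36d^2$, all data are integers of absolute value at most $36d^2$. Lemma 6.2 therefore converts it to the required form in polynomial time. □

**Corollary 6.1** *No polynomial time algorithm decides all QLPs with a TUM constraint matrix. In particular, [Sub03, Lemma 6.3] is false. Deciding QLPs is in* `PSPACE` *if and only if* `PSPACE` = `EXPTIME`.

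Proof: The time hierarchy theorem [HS65] gives `P` ≠ `EXPTIME`. Both `P` and `PSPACE` are closed under polynomial time many-one reductions. □

## 7 A taxonomy of QLPs

Following [Sub03], call a QLP an **E**-QLP if its prefix is $\exists^*\forall^*$, and an **F**-QLP if its prefix is $\forall^*\exists^*$. As shown there, **E**-QLPs are in `P`, since the first rule of Algorithm 4.1 turns them into linear programs. The next theorem strengthens [Sub03, Theorem 7.2], and its proof does not use Section §6.

**Theorem 7.1** *Deciding* **F**-*QLPs is* `coNP`-*complete, even for incidence matrices.*

Proof: By Theorem 5.1, a false instance is certified by a choice of endpoints for which the remaining linear program is infeasible. This can be checked in polynomial time.

For hardness, we use the `NP`-completeness of deciding whether a graph $(V,E)$ has an independent set of size $k$ [Kar72]. Let each edge $e$ give $y_e$ to one of its ends and $1-y_e$ to the other. Let $r_i(y)$ be the total received by vertex $i$, and consider

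$$\forall y\in[0,1]^E\ \ \exists x\in[0,1]^V\qquad x_i+r_i(y)\ge1\quad(i\in V),\qquad\sum_{i\in V}x_i\le k-1 .$$

Written with $\le$ signs, this system has one $+1$ and one $-1$ in each column.

By Theorem 5.1, we may take $y$ binary. Then a suitable $x$ exists exactly when $Z(y)=\{i:r_i(y)=0\}$ has fewer than $k$ elements. Each $Z(y)$ is independent. Conversely, each independent set lies in some $Z(y)$: let every edge give its unit to an end outside the set. So the program is false exactly when the graph has an independent set of size $k$. □

**Remark 7.1** *The reduction is also valid when all variables range over $\{0,1\}$. Hence the polynomial time bound asserted in [Sub05] for quantified integer programs with TUM matrices would imply* `P` = `NP`.

A polynomial bound does hold when the matrix and the quantifier order fit together.

**Definition 7.1** *Let $v_1,\ldots,v_N$ be listed in quantifier order. Suppose that each index $k\ge1$ is given a parent $p(k)\in\{0,\ldots,k-1\}$, and put $\pi_0=0$ and $\pi_k=\pi_{p(k)}+v_k$. The QLP is tree-ordered if each constraint is given in the form $\pi_i-\pi_j\le c$.*

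The constraint matrix of such a program is a network matrix, and hence is TUM [Sch86, §19.3]. Bounds on a variable have the required form, since $v_k=\pi_k-\pi_{p(k)}$.

Taking every parent to be $0$ gives difference constraints. Making each start time $x_i$ a child of $0$, and each execution time $y_i$ a child of $x_i$, gives the constraints between start and finish times that motivate [GPS95] and [Sub03].

**Theorem 7.2** *A tree-ordered QLP with $N$ variables and $m$ constraints can be decided with $O(m+N^3)$ arithmetic operations and comparisons, on numbers of polynomial length.*

Proof: Run Algorithm 4.1, keeping only the least right side $c_{ij}$ for each ordered pair $(i,j)$, with $c_{ij}=\infty$ if there is none. When $v_k$ is innermost, it occurs in $\pi_k$ and in no earlier $\pi_i$. Reject if $c_{kk}<0$, and otherwise discard that constraint.

If $v_k$ is existential, elimination replaces the constraints involving $\pi_k$ by

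$$\pi_i-\pi_j\le c_{ik}+c_{kj}\qquad(i,j<k).$$

If $v_k$ is universal, it replaces them by

$$\pi_{p(k)}-\pi_j\le c_{kj}-u_k,\qquad\pi_i-\pi_{p(k)}\le c_{ik}+l_k\qquad(i,j<k).$$

In both cases the program remains tree-ordered, and the step costs $O(N^2)$ operations. At the end, accept if and only if $c_{00}\ge0$.

Over a common denominator for the input, each step at most doubles the largest absolute value of a numerator seen so far. All numbers therefore have polynomial length. □

## 8 Conclusion

The polynomial time theorem of [Sub03] cannot be proved at its stated strength. Totally unimodular QLPs are as hard as general QLPs, and both are `EXPTIME`-complete. The elimination method is nevertheless correct, the classifications of **E**-QLPs and **F**-QLPs stand, and tree-ordered programs are tractable.

We leave two questions unanswered:

1. Which joint conditions on the matrix and the quantifier order, beyond Definition 7.1, give polynomial time algorithms?
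2. How hard are QLPs with at most two existential variables per constraint? This was asked in [Sub03]. Our reduction does not answer it, since the constraints of System (3) may contain many existential variables.
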